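# Decision-Making with Importance Weights: Exact Limits for Probabilistic PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions based on a variational autoencoder are often made by importance sampling, and Lopez et al. (2020) recommend combining proposals fitted with several objectives. We determine how far such reweighting can be improved in their test case, probabilistic PCA in $d$ dimensions. The task is to estimate the posterior covariance of two latent variables. The estimator is arbitrary, but it sees only those two coordinates of each particle and the values of the model and proposal densities. Suppose that a diagonal Gaussian proposal has the correct mean, and that the posterior covariance relative to it has eigenvalues in a known interval $[a,b]$ containing $1$. For a fixed integer $r\ge0$ and $d^r\ll n\ll d^{r+1}$ particles, the minimax absolute error converges to
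$$\frac{b-a}{2}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{r}.$$
One proposal with signed weights attains this limit. Adaptive multiple importance sampling from any number of diagonal Gaussian or elliptical Student's t proposals cannot lower it, provided that they are fitted by rules that respect permutations and sign changes of the coordinates. For the same procedures, testing whether the two variables differ by a given margin takes $\exp\{\Theta(\sqrt\kappa\log(2d/\sqrt\kappa))\}$ particles in the worst case, when the eigenvalues lie in $[1/\kappa,1]$ and $\kappa$ is between a large constant and $d^2$.

## 1 Introduction

A variational autoencoder [1] provides a generative model and an approximation to its posterior. A Bayesian decision requires expectations under the posterior itself, so the approximation is often corrected by importance sampling. Lopez et al. [2] turn this into a three-step procedure. They select a model, fit proposals to it with several objectives, and combine the proposals by multiple importance sampling [3]. For probabilistic principal component analysis (pPCA), they prove an error bound for self-normalized importance sampling (SNIS). It applies once the number of particles exceeds $\exp\{\Delta_{\mathrm{KL}}(p_\theta\,\|\,q_\phi)\}$, which can be exponential in the dimension. How much could be gained from more objectives, a better allocation of particles, or a better use of the weights?

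Existing lower bounds do not answer this question, for two reasons. First, they concern tasks that involve the whole posterior. Chatterjee and Diaconis [4] show that about $e^{\Delta_{\mathrm{KL}}}$ particles are necessary for SNIS when the log weight concentrates, but their test function is the indicator of a level set of the weight. Bounds based on the $\chi^2$ divergence [5, 6] are not specific to one decision either. The recent lower bounds of Block and Shetty [7] concern normalizing constants and sampling. A decision typically involves only a few latent variables. Second, a lower bound for SNIS says nothing about other estimators built from the same particles, such as Pareto smoothing [8] or regression on the weights [9].

We answer the question for decisions about two latent variables in pPCA. We allow any estimator that sees these two variables and the density values. We also allow any number of diagonal Gaussian or elliptical Student's t proposals, fitted by rules that treat the coordinates symmetrically. Our main result is a lower bound for all these procedures. We construct two posteriors under which the two variables have opposite covariances, and which cannot be distinguished with $o(d^{r+1})$ particles. The size of the covariance is exactly the error of the best degree-$r$ polynomial approximation to $1/t$. A matching estimator shows that both the exponent and the constant are sharp.

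After defining the class of procedures (Section 2), we derive the minimax error (Section 3). We then determine the cost of a hypothesis test as a function of the condition number (Section 4). Finally, we show that for a single Gaussian proposal and a class of nonlinear decoders, the same limit holds even when the particles are fully observed (Section 5).

## 2 Background

### 2.1 Probabilistic PCA with a mean-field proposal

The pPCA model [10] has latent variables $z\in\mathbb R^d$, with
$$p_\theta(z)=\mathrm{Normal}(0,I),\qquad p_\theta(x\mid z)=\mathrm{Normal}(Wz+\mu,\sigma^2I).$$
Fix the model and an observation $x$. Let $q_\phi$ be a diagonal Gaussian with the same mean as the posterior. The minimizers of the usual divergences have this property [11].

We center and rescale the coordinates so that
$$q_\phi(z\mid x)=\mathrm{Normal}(0,I),\qquad p_\theta(z\mid x)=\mathrm{Normal}(0,\Sigma),\qquad \Lambda:=\Sigma^{-1}.$$
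Then $\Sigma-I$ has the same eigenvalues as the matrix $A(x)$ that governs the error bound of [2]. We assume known bounds
$$aI\preceq\Sigma\preceq bI,\qquad 0<a\le 1\le b,\quad a<b. \tag{1}$$
For $\eta<1$, the condition $\|A(x)\|_2\le\eta$ corresponds to $a=1-\eta$ and $b=1+\eta$.

Every $\Sigma$ in (1) occurs. Take
$$\sigma=1,\qquad x=\mu,\qquad W=(b\Lambda-I)^{1/2}, \tag{2}$$
with proposal $\mathrm{Normal}(0,I/b)$. The rescaling is then multiplication by $\sqrt b$, and the prior becomes $\mathrm{Normal}(0,bI)$.

The proposal that minimizes the forward KL divergence has exact one-dimensional marginals, so it settles any decision about one coordinate. We study the next case, a decision about $(z_1,z_2)$. The missing quantity is the posterior expectation $\mathbb E[z_1z_2\mid x]=\Sigma_{12}$.

### 2.2 Reweighting procedures

A *diagonal proposal* is the law of $m+\zeta D^{1/2}\xi$, where $\xi\sim\mathrm{Normal}(0,I)$, the matrix $D$ is positive and diagonal, and $\zeta>0$ is an independent random scalar. This covers mean-field Gaussians and, with a diagonal scale, the Student's t proposals of [2, Appendix B].

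A *fitting rule* maps a posterior to a diagonal proposal. We call it *symmetric* if it commutes with permutations and sign changes of the coordinates. A rule that returns a fixed centered isotropic Gaussian is symmetric.

The four objectives of [2] are the ELBO, the importance-weighted ELBO, the forward KL divergence and the $\chi^2$ divergence. Each is unchanged when the same signed permutation is applied to the posterior and the proposal. Optimizing it is therefore a symmetric rule whenever the optimizer is unique. Over diagonal Gaussians, uniqueness follows from strict convexity for the reverse KL divergence (in the means and standard deviations) and for the forward KL and $\chi^2$ divergences (in the natural parameters). For the importance-weighted ELBO we do not claim uniqueness, but exact gradient ascent from a centered isotropic start is also a symmetric rule.

**Definition.** A *reweighting procedure* has any collection of symmetric fitting rules. It is given the fitted proposals and the evidence $p_\theta(x)$. It draws $n$ particles in sequence, choosing the proposal for each one from what it has seen so far. For each particle $z$, it observes

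- the coordinates $z_1$ and $z_2$;
- the joint density $p_\theta(x,z)$;
- the density at $z$ of every fitted proposal.

Its output is any function of these observations and of independent randomness.

This class contains the plugin estimator, SNIS, and multiple importance sampling with any weighting heuristic based on the densities. It also contains truncated, tempered and Pareto-smoothed weights, and the method of [9] without its optional use of gradients. It does not contain methods that move the particles, such as annealed importance sampling.

### 2.3 Polynomial approximation

We use a classical result of Chebyshev [12]. For an integer $r\ge0$, let $P_r$ be the best uniform approximation to $1/t$ on $[1/b,1/a]$ among polynomials of degree at most $r$. Its error is
$$E_r=\frac{b-a}{2}\,\rho^{\,r},\qquad \rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}. \tag{3}$$
Moreover, $1/t-P_r(t)$ takes the values $\pm E_r$, with alternating signs, at $r+2$ points of the interval.

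Best polynomial approximation is known to govern other minimax problems [13]. The closest precedent is the work of Kong and Valiant [14], who combine estimated spectral moments with an approximation of $1/t$ to estimate the noise level in linear regression.

## 3 Minimax analysis for pPCA

### 3.1 Necessary sample size

The hard posterior consists of many independent copies of a short Gaussian Markov chain. The two decision variables are the ends of one copy. We first make their covariance as large as (1) permits.

**Lemma 1.** *(An extremal chain)* For every $r\ge0$, there is a symmetric tridiagonal matrix $T$, indexed by $0,\dots,r+1$ and with eigenvalues in $[1/b,1/a]$, such that
$$(T^{-1})_{0,r+1}=E_r,\qquad (T^{-1})_{0,0}=(T^{-1})_{r+1,r+1}.$$

This is an equality case in the argument of Demko, Moss and Smith for inverses of band matrices [15]. We obtain it by the classical reconstruction of a Jacobi matrix from spectral data [16]. Chains play a similar role in lower bounds for first-order optimization [17].

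All the densities depend on a particle only through sums over the copies. The next lemma shows that these sums reveal little about the relative sign of the two ends of one copy.

**Lemma 2.** *(Loss of the sign along a chain)* Let $N\ge8$, and let $\xi_{i,k}$, for $0\le i\le r+1$ and $1\le k\le N$, be independent standard Gaussians. Let $V$ consist of $\operatorname{sign}(\xi_{0,1})$ and all the quantities
$$|\xi_{i,1}|,\qquad R_i^2=\sum_{k=2}^N\xi_{i,k}^2,\qquad U_i=\sum_{k=1}^N\xi_{i-1,k}\,\xi_{i,k}\quad(i\ge1).$$
Then $s=\operatorname{sign}(\xi_{0,1}\xi_{r+1,1})$ satisfies
$$\mathbb E\big[\mathbb E[s\mid V]^2\big]\le\frac{3^r}{(N-7)^{r+1}}.$$

The sign $s$ is a product of $r+1$ edge signs, each masked by the other copies. Their conditional means multiply, as in Gallager's analysis of parity checks [18]. Together, the two lemmas give our main lower bound.

**Theorem 1.** *(Necessary sample size)* Let $r\ge0$ and $N=\lfloor d/(r+2)\rfloor\ge8$. There are two pPCA models and an observation whose posterior covariances $\Sigma^+$ and $\Sigma^-$ satisfy (1), with
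$$\Sigma^\pm_{12}=\pm E_r,\qquad \Sigma^+_{11}=\Sigma^+_{22}=\Sigma^-_{11}=\Sigma^-_{22}.$$
For every reweighting procedure with $n$ particles, the laws $\mathbb P_\pm$ of its output under the two models satisfy
$$\Delta_{\mathrm{TV}}^2(\mathbb P_+,\mathbb P_-)\le n\left(\frac{3}{N-7}\right)^{r+1}. \tag{4}$$

The bound does not depend on the number of proposals, their variances, or their degrees of freedom. The prior of these models is an allowed proposal, so the mixture may include it, as it does in [2].

### 3.2 Sufficient sample size

To show that Theorem 1 is sharp, draw $z^{(1)},\dots,z^{(n)}$ from $q_\phi$ alone, with importance weights $w_j$. For unit vectors $u$ and $v$, set $f(z)=(u^\top z)(v^\top z)$. Expand the tempered SNIS estimator at $\beta=0$:
$$\hat g(\beta)=\frac{\sum_j w_j^\beta f(z^{(j)})}{\sum_j w_j^\beta}=\sum_{k\ge0}\hat g_k\beta^k .$$
For a polynomial $P$ with $P(1+t)=\sum_{k=0}^r c_kt^k$, define
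$$\hat{\mathcal Q}^n[P]=\sum_{k=0}^r(-1)^kc_k\,\hat g_k. \tag{5}$$
This is a linear combination of the values $f(z^{(j)})$. Its coefficients are polynomials in the log weights and may be negative. If $u$ and $v$ are supported on the first two coordinates, (5) is a reweighting procedure.

Replacing reweighting by a Taylor expansion is an old idea in statistical physics [19, 20], and it is related to Barvinok's interpolation method [21]. What we need here is the dependence of its cost on $d$ and $r$. Define
$$d_*=\frac{\|\Lambda-I\|_F^2}{(1/a-1/b)^2}.$$

**Lemma 3.** *(Estimation of spectral moments)* There is a universal constant $C$ with the following property. Assume (1). Let $r\ge1$, let $P$ have degree at most $r$, and suppose that $|P|\le H$ on $[1/b,1/a]$. If $\varepsilon,\tau\in(0,1)$ and
$$n\ge\frac{\big(C(1+d_*/r)\big)^r}{\tau\varepsilon^2}, \tag{6}$$
then $|\hat{\mathcal Q}^n[P]-u^\top P(\Lambda)v|\le H\varepsilon$ with probability at least $1-\tau$.

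**Theorem 2.** *(Sufficient sample size)* Let $r\ge1$ and assume (1) and (6). Then
$$\mathbb P\Big(\big|\hat{\mathcal Q}^n[P_r]-u^\top\Sigma v\big|>E_r+2b\varepsilon\Big)\le\tau .$$
Furthermore, $d_*\le\min\big\{d,\ 4\Delta_{\mathrm{KL}}(p_\theta\|q_\phi)/(1-a/b)^2\big\}$.

The threshold probability $p_\theta(u^\top z\ge\nu\mid x)$ is a Lipschitz function of $u^\top\Sigma u\in[a,b]$. For fixed $a$, $b$ and accuracy, it can therefore be estimated with a number of particles polynomial in $\Delta_{\mathrm{KL}}$. The guarantee in [2] needs a number exponential in $\Delta_{\mathrm{KL}}$, although it covers general test functions and proposals with an incorrect mean.

### 3.3 The minimax error

Let
$$\mathcal R(n,d)=\inf\,\sup\ \mathbb E\big|\hat\Sigma_{12}-\Sigma_{12}\big|,$$
where the infimum is over reweighting procedures with $n$ particles, and the supremum is over pPCA posteriors satisfying (1).

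**Theorem 3.** *(Exact minimax error)* Fix $a$, $b$ and an integer $r\ge0$. If $d\to\infty$ with $n/d^r\to\infty$ and $n/d^{r+1}\to0$, then
$$\mathcal R(n,d)\longrightarrow E_r=\frac{b-a}{2}\,\rho^{\,r}.$$
The limit is attained with the single proposal $q_\phi$.

For example, the class $\|A(x)\|_2\le0.8$ has $\rho=1/2$. Its minimax error takes the values $0.8,\ 0.4,\ 0.2,\dots$, and each halving costs another factor of $d$ in particles. Adding objectives may help on a particular posterior, but it does not change this limit.

The usual estimators are far from the limit, because their weights are nonnegative.

**Proposition 1.** *(Nonnegative weights)* Consider the posterior $\Sigma^+$ of Theorem 1 and $f(z)=\mathbb 1\{z_1z_2>0\}$. Suppose that a reweighting procedure returns $\hat{\mathcal Q}=\sum_j\omega_jf(z^{(j)})$, with $\omega_j\ge0$ and $\sum_j\omega_j=1$. Suppose also that the weights and the choices of proposals depend on the particles only through the density values. Then
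$$\mathbb E[f(z)\mid x]-\mathbb E\,\hat{\mathcal Q}\ \ge\ \frac{E_r}{\pi b}-\sqrt{\frac{\log n}{2N}}.$$

Already for $r=0$, where the posterior is a product of bivariate Gaussians, self-normalized multiple importance sampling needs $e^{\Omega(d)}$ particles to make its bias small.

## 4 Testing a difference between latent variables

The differential expression study in [2] asks whether two latent quantities differ by more than a margin $\delta$. Its analogue in pPCA is the hypothesis
$$\mathcal M_1:\ |z_1-z_2|\ge\delta .$$
Take $a=1/\kappa$ and $b=1$, and fix $\gamma\in(0,1/2)$. We ask only for the clear cases to be decided. A test must accept $\mathcal M_1$ when its posterior probability is at least $1-\gamma$, and reject it when that probability is at most $\gamma$. In both cases it may err with probability at most $1/4$.

Let $n^*(d,\kappa)$ be the smallest $n$ such that, for every $\delta>0$, some reweighting procedure with $n$ particles does this for all posteriors satisfying (1).

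**Theorem 4.** *(Cost of a decision)* There are positive constants $c_\gamma$, $C_\gamma$ and $\kappa_\gamma$, depending only on $\gamma$, such that for $\kappa_\gamma\le\kappa\le d^2$,
$$c_\gamma\sqrt\kappa\,\log\frac{2d}{\sqrt\kappa}\ \le\ \log n^*(d,\kappa)\ \le\ C_\gamma\sqrt\kappa\,\log\frac{2d}{\sqrt\kappa}.$$

In this range, the cost is polynomial in $d$ exactly when $\kappa$ stays bounded. At $\kappa=d^2$, exponentially many particles are needed even to distinguish a posterior probability of $0.99$ from one of $0.01$.

For comparison, when $\kappa\le d^{2-c}$ for a fixed $c>0$, sampling the whole Gaussian to constant accuracy takes on the order of $\sqrt\kappa\log d$ adaptive gradient queries [22, 23]. The cost of reweighting is exponential in that number.

## 5 Nonlinear decoders and fully observed particles

An estimator that reads whole particles and knows that the posterior is Gaussian can recover $\Lambda$ from $O(d^2)$ density values by solving a linear system. This shortcut depends on the decoder being linear.

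Consider the models (2) with $Wz$ replaced by $W\Psi(z)$, where
$$\Psi(z)=O(\|z\|)\,z .$$
Here $O(\cdot)$ is an unknown piecewise constant function, whose values are orthogonal matrices that fix the first two coordinates. Such measure-preserving maps are familiar from nonlinear independent component analysis [24]. After rescaling, the posterior density is the $\mathrm{Normal}(0,\Sigma)$ density composed with a map of this form.

**Proposition 2.** *(Fully observed particles)* Let $\tilde{\mathcal R}(n,d)$ be the minimax absolute error for $\mathbb E[z_1z_2\mid x]$ over these models, with $\Sigma$ satisfying (1). The infimum is over all estimators that observe $n$ independent particles from $q_\phi$ in full, together with their joint densities. Under the conditions of Theorem 3, $\tilde{\mathcal R}(n,d)\to E_r$.

## 6 Discussion

We have determined how far the reweighting step of [2] can be improved for a decision about two latent variables in pPCA, within the class of Section 2.2. For fixed spectral bounds and accuracy, changing the estimator reduces the cost from exponential to polynomial in the dimension. Adding symmetrically fitted proposals gives no further gain in the limiting worst-case error.

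Some cases remain open. Theorem 3 does not describe the transitions at $n\asymp d^r$. Theorem 1 does not cover proposals that break the symmetry of the posterior, or products of non-Gaussian factors. The constant in Lemma 3 is large, so the estimator (5) establishes sharpness without being a practical recommendation.

Methods outside our class can avoid the lower bound. These include proposals with a non-diagonal covariance and methods that move the particles using gradients. For poorly conditioned posteriors, our results favor such methods over a longer list of objectives.

## Broader impact

This work is theoretical. It shows that several mean-field proposals can have the correct mean, and one of them the correct marginals, while their combination still misses the sign of a strong posterior correlation. Practitioners should be aware of this when a decision depends on a contrast between latent variables.

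# Appendices

Appendix A proves the lower bound, and Appendix B proves the upper bound. Appendix C derives the remaining results from these two.

## A Proofs for the lower bound

### A.1 Proof of Lemma 1

Let $t_0<\dots<t_{r+1}$ be the alternation points of Section 2.3. Write $1/t_l-P_r(t_l)=\chi(t_l)E_r$, where $\chi(t_l)=\pm1$ alternates. Let $\varpi$ be the probability measure on these points with
$$\varpi(t_l)\propto\prod_{l'\ne l}|t_l-t_{l'}|^{-1}.$$

The divided difference $\sum_l h(t_l)/\prod_{l'\ne l}(t_l-t_{l'})$ vanishes for every polynomial $h$ of degree at most $r$, and its coefficients alternate in sign. Hence $\chi$ is orthogonal to all such polynomials in $L^2(\varpi)$. It also has norm one.

Let $\psi_0=1,\psi_1,\dots,\psi_r$ be the orthonormal polynomials of $\varpi$, and put $\psi_{r+1}=\chi$. These functions form an orthonormal basis of $L^2(\varpi)$. Let $T$ be the matrix of multiplication by $t$ in this basis. It is symmetric, with eigenvalues $t_0,\dots,t_{r+1}$. If $j\ge i+2$, then $t\psi_i$ has degree at most $j-1$ and is orthogonal to $\psi_j$. Thus $T$ is tridiagonal. Finally,
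$$(T^{-1})_{0,r+1}=\langle 1/t,\chi\rangle=\langle 1/t-P_r,\chi\rangle=E_r .$$
Since $\chi^2=1$, both $(T^{-1})_{0,0}$ and $(T^{-1})_{r+1,r+1}$ equal $\int t^{-1}\,d\varpi$. ∎

### A.2 Proof of Lemma 2

*Step 1: Independent edges.* Put $M=N-1\ge7$. Write $(\xi_{i,2},\dots,\xi_{i,N})=R_i\Theta_i$, where $\Theta_i$ is uniform on the unit sphere of $\mathbb R^M$. For $1\le i\le r+1$, define
$$s_i=\operatorname{sign}(\xi_{i-1,1}\xi_{i,1}),\qquad X_i=\langle\Theta_{i-1},\Theta_i\rangle,\qquad h_i=\frac{|\xi_{i-1,1}\xi_{i,1}|}{R_{i-1}R_i}.$$
Then $s=\prod_is_i$ and $U_i/(R_{i-1}R_i)=h_is_i+X_i$.

Given $\Theta_0,\dots,\Theta_{i-1}$, the variable $X_i$ has density $\varphi(y)\propto(1-y^2)^{(M-3)/2}$ on $[-1,1]$. The $X_i$ are therefore independent.

Let $\mathcal F$ be generated by $\operatorname{sign}(\xi_{0,1})$ and all the $|\xi_{i,1}|$ and $R_i$. Given $\mathcal F$, the $s_i$ are uniform signs, and all the $s_i$ and $X_i$ are mutually independent. Consequently,
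$$\mathbb E[s\mid V]=\prod_{i=1}^{r+1}m_i,\qquad m_i=\mathbb E[s_i\mid\mathcal F,\ h_is_i+X_i],$$
and the $m_i$ are independent given $\mathcal F$.

*Step 2: One edge.* Let $\varphi_\pm(y)=\varphi(y\mp h_i)$. Since $M\ge7$, the function $\sqrt\varphi$, extended by zero, is Lipschitz on $\mathbb R$. Using $(\sqrt{\varphi_+}+\sqrt{\varphi_-})^2\le2(\varphi_++\varphi_-)$, we obtain
$$\mathbb E[m_i^2\mid\mathcal F]=\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}\le\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le(2h_i)^2\int\big((\sqrt\varphi)'\big)^2=h_i^2J,$$
where $J$ is the Fisher information of $\varphi$ for location. Because $X_i^2\sim\mathrm{Beta}(1/2,(M-1)/2)$,
$$J=(M-3)^2\,\mathbb E\frac{X_i^2}{(1-X_i^2)^2}=\frac{(M-2)(M-3)}{M-5}.$$

*Step 3: The product.* The ratios $\xi_{i,1}^2/R_i^2$ are independent, with first moment $1/(M-2)$ and second moment $3/((M-2)(M-4))$. In $\prod_ih_i^2$, each of the two end ratios appears once and each of the $r$ interior ratios appears twice. Hence
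$$\mathbb E\big[\mathbb E[s\mid V]^2\big]\le J^{r+1}\,\mathbb E\prod_ih_i^2=\frac{M-3}{(M-2)(M-5)}\left(\frac{3(M-3)}{(M-4)(M-5)}\right)^{r}.$$
Since $(M-3)(M-6)\le(M-4)(M-5)$, this is at most $3^r/(M-6)^{r+1}$. ∎

### A.3 Proof of Theorem 1

*Step 1: The two models.* Index $N(r+2)$ of the coordinates by a position $0\le i\le r+1$ and a block $1\le k\le N$. Do this so that $z_1=z_{0,1}$ and $z_2=z_{r+1,1}$. Let $\Lambda^+$ be block diagonal, equal to the matrix $T$ of Lemma 1 on each block and to the identity on any leftover coordinates. Realize it by (2), with loading matrix $W$.

Let $S$ change the sign of $z_2$. The second model has loading matrix $WS$. Thus
$$p_-(x,z)=p_+(x,Sz),\qquad \Sigma^-=S\Sigma^+S,$$
and the two evidences are equal. Lemma 1 gives (1) and the stated entries of $\Sigma^\pm$.

*Step 2: The fitted proposals.* The first posterior is invariant under $z\mapsto-z$ and under permutations of the blocks. The proposal returned by a symmetric rule has the same invariances. It is therefore centered at zero, and on the blocks its entry of $D$ depends only on the position $i$. Such a proposal is invariant under $S$. By symmetry of the rule, the second posterior yields the same proposal.

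*Step 3: The observations.* Under the first model, generate each particle as $z=\zeta D^{1/2}\xi$, with a fresh standard Gaussian seed $\xi$ and the $\zeta$ and $D$ of the chosen proposal. Since $T$ is tridiagonal, every observed density is a function of
$$\sum_kz_{i,k}^2\quad(0\le i\le r+1),\qquad\sum_kz_{i-1,k}z_{i,k}\quad(1\le i\le r+1),$$
and the leftover coordinates. Given $\zeta$, $D$ and the leftover coordinates, these sums and $z_1$ are determined by the statistic $V$ of Lemma 2. The coordinate $z_2$ is $s$ times a quantity determined in the same way.

Under the second model, generate the particle as $S\zeta D^{1/2}\xi$, which has the required law. All the density values and $z_1$ are the same as before, and $z_2$ changes sign.

By induction over the particles, one randomized map produces the output under both models. Its input is $n$ independent copies of $(V,s)$ under the first model, and $n$ independent copies of $(V,-s)$ under the second.

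*Step 4: Total variation.* Put $m=\mathbb E[s\mid V]$. The Hellinger affinity between the laws of $(V,s)$ and $(V,-s)$ is $\mathbb E\sqrt{1-m^2}\ge1-\mathbb Em^2$. Affinities multiply over independent copies, and the squared total variation is at most one minus the squared affinity. Lemma 2 then gives
$$\Delta^2_{\mathrm{TV}}(\mathbb P_+,\mathbb P_-)\le1-(1-\mathbb Em^2)^{2n}\le2n\,\mathbb Em^2\le n\left(\frac3{N-7}\right)^{r+1}.\qquad∎$$

## B Proofs for the upper bound

### B.1 Proof of Lemma 3

*Step 1: Population quantities.* Put $B=\Lambda-I$ and $L=1/a-1/b$, so that $\|B\|_2\le L$. Up to an additive constant, which cancels in $\hat g$, the log weight is $\ell(z)=(\operatorname{Tr}B-z^\top Bz)/2$.

For complex $|\beta|<1/L$, define $Z(\beta)=\mathbb E_{q_\phi}e^{\beta\ell}$ and $F(\beta)=\mathbb E_{q_\phi}fe^{\beta\ell}$. If $t_1,\dots,t_d$ are the eigenvalues of $B$, Gaussian integration gives
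$$\log Z(\beta)=\frac12\sum_i\big(\beta t_i-\log(1+\beta t_i)\big),\qquad g(\beta):=\frac{F(\beta)}{Z(\beta)}=u^\top(I+\beta B)^{-1}v .$$
The Taylor coefficients of $g$ are $g_k=(-1)^ku^\top B^kv$. Hence $\sum_k(-1)^kc_kg_k=u^\top P(\Lambda)v$.

Set
$$\vartheta=(1+d_*/r)^{-1/2},\qquad\beta_0=\frac{\vartheta}{16L},\qquad K=e^{r/8}.$$
For $|y|\le1/2$ we have $|y-\log(1+y)|\le|y|^2$. For $|\beta|\le8\beta_0$, this gives $|\log Z(\beta)|\le\vartheta^2d_*/8\le r/8$, and so $1/K\le|Z(\beta)|\le K$.

Also $\mathbb E_{q_\phi}f^4\le105$, the eighth moment of a standard Gaussian. For $|\beta|\le2\beta_0$, the Cauchy–Schwarz inequality yields
$$\mathbb E|fe^{\beta\ell}|^2\le\sqrt{105\,Z(4\operatorname{Re}\beta)}\le11K,\qquad\mathbb E|e^{\beta\ell}|^2\le K. \tag{7}$$
In particular, $|g(\beta)|^2\le11K^3$ on this disc.

*Step 2: Uniform error on a small disc.* Let $\hat F$ and $\hat Z$ be the sample averages that estimate $F$ and $Z$, so that $\hat g=\hat F/\hat Z$. For a function $h$ analytic near $|\beta|\le2\beta_0$, the Cauchy–Schwarz inequality applied to its Taylor series and Parseval's identity give
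$$\sup_{|\beta|\le\beta_0}|h(\beta)|^2\le\frac43\cdot\frac1{2\pi}\int_0^{2\pi}|h(2\beta_0e^{it})|^2\,dt .$$
Apply this to $\hat F-F$ and $\hat Z-Z$, and use (7) and Markov's inequality. With probability at least $1-\tau$,
$$\sup_{|\beta|\le\beta_0}\big(|\hat F-F|^2+|\hat Z-Z|^2\big)\le\frac{16K}{n\tau}.$$
Suppose that $n\tau\ge64K^3$. On this event, $|\hat Z|\ge1/(2K)$ throughout the disc $|\beta|\le\beta_0$. Thus $\hat g$ is analytic there, and
$$|\hat g-g|=\frac{|(\hat F-F)-g(\hat Z-Z)|}{|\hat Z|}\le2K\sqrt{12K^3}\sqrt{\frac{16K}{n\tau}}\le\frac{28K^3}{\sqrt{n\tau}}.$$
Cauchy's estimate gives $|\hat g_k-g_k|\le28K^3\beta_0^{-k}/\sqrt{n\tau}$ for every $k$.

*Step 3: The polynomial.* By Bernstein's inequality, a polynomial of degree at most $r$ that is bounded by $H$ on $[-1,1]$ is bounded by $5^rH$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $5$. This ellipse contains the centered disc of radius $2$.

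Since $1\in[1/b,1/a]$, it follows that $|P(1+t)|\le5^rH$ for complex $|t|\le L/2$. Therefore $|c_k|\le5^rH(2/L)^k$, and
$$\big|\hat{\mathcal Q}^n[P]-u^\top P(\Lambda)v\big|\le\frac{28K^3\,5^rH}{\sqrt{n\tau}}\sum_{k=0}^r\Big(\frac{32}{\vartheta}\Big)^k\le\frac{29H}{\sqrt{n\tau}}\Big(\frac{233}{\vartheta}\Big)^r .$$
With $C=(29\cdot233)^2$, condition (6) makes this at most $H\varepsilon$. It also implies $n\tau\ge64K^3$. ∎

### B.2 Proof of Theorem 2

We have $\|P_r(\Lambda)-\Sigma\|_2\le E_r$, and $|P_r|\le b+E_r\le2b$ on $[1/b,1/a]$. The first claim follows from Lemma 3.

The bound $d_*\le d$ follows from $\|B\|_2\le L$. For the other bound, write $\Delta_{\mathrm{KL}}(p_\theta\|q_\phi)=\frac12\sum_ih(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Lambda$ and $h(\lambda)=1/\lambda-1+\log\lambda$. Since $h(1)=0$ and $h'(\lambda)=(\lambda-1)/\lambda^2$, we have $h(\lambda)\ge a^2(\lambda-1)^2/2$ for $0<\lambda\le1/a$. Hence $\|B\|_F^2\le4\Delta_{\mathrm{KL}}/a^2$. Divide by $L^2=(1-a/b)^2/a^2$. ∎

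## C Proofs of the remaining results

### C.1 Proof of Theorem 3

For the two models of Theorem 1, every estimate satisfies $|\hat\Sigma_{12}-E_r|+|\hat\Sigma_{12}+E_r|\ge2E_r$. Integrating against the common part of $\mathbb P_+$ and $\mathbb P_-$ shows that the average of the two risks is at least
$$E_r\big(1-\Delta_{\mathrm{TV}}(\mathbb P_+,\mathbb P_-)\big). \tag{8}$$
By (4), the total variation tends to zero, uniformly over procedures, when $n/d^{r+1}\to0$.

For the upper bound with $r=0$, return $0$. The error is $|\Sigma_{12}|\le\|\Sigma-\frac{a+b}2I\|_2\le E_0$.

For $r\ge1$, take $u=e_1$ and $v=e_2$ in Theorem 2, and clip the estimate to $[-b,b]$. For fixed $\varepsilon$ and $\tau$, condition (6) eventually holds. The risk is then at most $E_r+2b\varepsilon+2b\tau$. Let $\varepsilon$ and $\tau$ tend to zero. ∎

### C.2 Proof of Proposition 1

We use the entropy argument behind conditional limit theorems [25]. Let $\xi^{(j)}$ be the seeds of Appendix A.3, and let $G$ be the standard Gaussian measure. Define a probability measure by
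$$\Pi(\cdot)=\mathbb E\sum_j\omega_j\mathbb 1\{\xi^{(j)}\in\cdot\}.$$
Since $\omega_j\le1$, we have $\Pi\le nG$, and so $\Delta_{\mathrm{KL}}(\Pi\|G)\le\log n$.

Applying one permutation of the blocks to all the seeds preserves their law and every density value. It therefore preserves the choices of proposals and the weights. Thus the $N$ block marginals of $\Pi$ are equal. The KL divergence from a product measure is at least the sum of the divergences of the marginals, so the first block has divergence at most $(\log n)/N$. By Pinsker's inequality,
$$\mathbb E\,\hat{\mathcal Q}=\Pi(\xi_{0,1}\xi_{r+1,1}>0)\le\frac12+\sqrt{\frac{\log n}{2N}}.$$
The posterior probability is $\frac12+\frac1\pi\arcsin(E_r/\Sigma^+_{11})\ge\frac12+\frac{E_r}{\pi b}$. ∎

### C.3 Proof of Theorem 4

*Step 1: Reduction to a variance.* Let $u=(e_1-e_2)/\sqrt2$ and $v=u^\top\Sigma u\in[1/\kappa,1]$. Let $t_\alpha$ be the number that the absolute value of a standard Gaussian exceeds with probability $\alpha$. The test must reject when $v\le\delta^2/(2t_\gamma^2)$ and accept when $v\ge\delta^2/(2t_{1-\gamma}^2)$. The ratio of these thresholds is $\Gamma=(t_\gamma/t_{1-\gamma})^2>1$, which depends only on $\gamma$.

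*Step 2: Lower bound.* Set
$$\eta=\min\Big\{\frac1{20},\frac1{1+\Gamma}\Big\},\qquad\kappa_\gamma=\frac{16}{\eta^2},\qquad r=\Big\lfloor\frac{\eta\sqrt\kappa}2\Big\rfloor-2 .$$
For $\kappa\ge\kappa_\gamma$, we have $r\ge0$ and $r+1\ge\eta\sqrt\kappa/6$. Also $N\ge40d/\sqrt\kappa-1$. Since $d\ge\sqrt\kappa$, Theorem 1 applies, and $(N-7)/3\ge8d/\sqrt\kappa$.

The two models have $v_\pm=\Sigma^+_{11}\mp E_r$. Because $1-\rho\le2/\sqrt\kappa$,
$$v_--v_+=(1-1/\kappa)\rho^r\ge1-\frac1\kappa-\frac{2r}{\sqrt\kappa}\ge1-\eta .$$
Both variances lie in $[0,1]$, so $v_+\le\eta$ and $v_-\ge1-\eta\ge\Gamma\eta$.

For $\delta=t_\gamma\sqrt{2\eta}$, the test must reject under one model and accept under the other. This forces $\Delta_{\mathrm{TV}}\ge1/2$. By (4),
$$n\ge\frac14\Big(\frac{8d}{\sqrt\kappa}\Big)^{r+1}\ge\Big(\frac{2d}{\sqrt\kappa}\Big)^{\eta\sqrt\kappa/6}.$$

*Step 3: Upper bound.* Choose $\varepsilon\in(0,1/2)$ with $(1+2\varepsilon)/(1-2\varepsilon)<\Gamma$. It suffices to estimate $v$ with relative error $2\varepsilon$.

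Let $r=\lceil\sqrt\kappa\log(2/\varepsilon)\rceil$, and let $\mathcal T_{r+1}$ be the Chebyshev polynomial of degree $r+1$. Define a polynomial $P$ of degree $r$ by
$$1-\lambda P(\lambda)=\mathcal T_{r+1}\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/\mathcal T_{r+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
On $[1,\kappa]$, the right side has absolute value at most $2\rho^{r+1}\le\varepsilon$, since $\rho\le e^{-2/\sqrt\kappa}$. Thus $|u^\top P(\Lambda)u-v|\le\varepsilon v$, and $|P|\le2$ on this interval.

Apply Lemma 3 with both unit vectors equal to $u$, with $\tau=1/4$, and with accuracy $\varepsilon/(2\kappa)$. With probability at least $3/4$, the additional error is at most $\varepsilon/\kappa\le\varepsilon v$ once
$$n\ge16\kappa^2\varepsilon^{-2}\big(C(1+d/r)\big)^r .$$
Here $\sqrt\kappa\le r=O_\gamma(\sqrt\kappa)$ and $d\ge\sqrt\kappa$. The logarithm of the right side is therefore $O_\gamma\big(\sqrt\kappa\log(2d/\sqrt\kappa)\big)$. ∎

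### C.4 Proof of Proposition 2

*Step 1: Upper bound.* The map $\Psi$ preserves Lebesgue measure, the norm, and the first two coordinates. The law of $(z_1,z_2,w)$ under $q_\phi$ is therefore the same as in the linear model. So is the posterior law of $(z_1,z_2)$. The estimator of Appendix C.1 has the same risk as before.

*Step 2: Lower bound.* Divide $\mathbb R^d$ into $K$ spherical shells of equal probability under $q_\phi$. Give each shell an independent Haar-distributed orthogonal matrix fixing the first two coordinates. Apply the resulting random $\Psi$ to either model of Theorem 1. The target remains $\pm E_r$.

Compare this with the experiment in which each particle receives its own independent Haar matrix. The two can be coupled to agree unless two particles share a shell, which has probability at most $n^2/(2K)$.

In the second experiment, let $O$ be the matrix of a particle $z$, and put $z'=Oz$. Then $z'$ is standard Gaussian and independent of $O$, and the observed joint density is $p_\pm(x,z')$. Given $z'$, the particle $z$ has the same first two coordinates and the same norm, and its remaining direction is uniform.

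The observations can therefore be simulated from $z_1'$, $z_2'$, $q_\phi(z'\mid x)$ and $p_\pm(x,z')$, so (4) applies to the second experiment. In the original experiment, averaged over $\Psi$, the total variation is at most
$$\sqrt n\left(\frac3{N-7}\right)^{(r+1)/2}+\frac{n^2}{K}.$$
The worst-case risk is at least the average risk, to which (8) applies. Let $K\to\infty$ and then $d\to\infty$. ∎
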